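\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{On the Number of $D^2$-Samples Needed to Match\\ the Optimal $k$-Means Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long $D^2$-sampling, the seeding procedure of $k$-means++, must run on $n$ points in $\R^d$ before its cost drops to $\alpha$ times the optimal $k$-means cost. For $\alpha=1$, results of Bhattacharya, Freund and Jaiswal show that $2^{O(d)}k\log n$ samples are enough. We prove that the worst-case expected number of samples is $k\,\tau_d\sqrt{\log(n/k)}$, up to factors polynomial in $d$, where $\tau_d$ is the {\em kissing number}. So the logarithm can be lowered to its square root and no further, even on the line. We obtain bounds of the same precision for every $0<\alpha<2$, in terms of the packing number of the unit sphere at scale $\sqrt\alpha$. At $\alpha=2$ the answer is $\Theta(k\,d^{2/3})$. The lower bounds assume $k\ge3$, allow co-located points, and need $n/k\ge(8/\alpha)^{8d}$ for $\alpha<2$ and $n/k=\Omega(d^{4/3})$ for $\alpha=2$. The same results hold for Euclidean $k$-median under $D$-sampling, where the critical ratios are $1$ and $\sqrt2$. As an application, we determine how far the unspecified constant in the sampling theorem of Bhattacharya, Freund and Jaiswal can be lowered.
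\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to get a cheap solution to a clustering problem is to use more centers than the optimum does. We study how many more are needed when they are chosen by $k$-means++ seeding. Throughout, a dataset is a finite multiset of points.

\begin{definition}[$k$-Means cost]
For a dataset $X\subseteq\R^d$ and a finite nonempty set $S\subseteq\R^d$, let $D(x,S)=\min_{s\in S}\norm{x-s}$ and $\Phi(S,X)=\sum_{x\in X}D(x,S)^2$. The optimal $k$-means cost is $\Delta(X,k)=\min_{|S|\le k}\Phi(S,X)$.
\end{definition}

The seeding procedure, due to Arthur and Vassilvitskii \cite{AV07}, can be run for any number of steps.
\begin{quote}
({\bf $D^2$-sampling}): The set $S_1$ consists of a uniformly random point of $X$. While $\Phi(S_m,X)>0$, the set $S_{m+1}$ is obtained by adding one point to $S_m$, and $x\in X$ is chosen with probability $D(x,S_m)^2/\Phi(S_m,X)$.
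\end{quote}
This paper is about the following random variable.

\begin{definition}
For $\alpha>0$, let $T(X,k,\alpha)$ be the smallest $m$ such that $\Phi(S_m,X)\le\alpha\cdot\Delta(X,k)$.
\end{definition}

Bhattacharya, Freund and Jaiswal \cite{BFJ} showed that for $\alpha\le1$ and $n$ points, $(C/\alpha)^{d/2}k\log n$ samples suffice with high probability, where $C$ is an absolute constant. We determine how much this can be improved. The dependence on the dimension is given by a classical geometric quantity.

\begin{definition}[Packing number]
Let $P(\alpha)$ be the largest number of unit vectors in $\R^d$ whose pairwise squared distances are all at least $\alpha$. The number $\tau_d=P(1)$ is the kissing number of $\R^d$.
\end{definition}

For fixed $0<\alpha<2$ it is well known that $P(\alpha)=2^{\Theta(d)}$. Our proofs need only the following facts, which are proved in Appendix~\ref{app:packing}. We write $\gamma=1/(4d)$ in the whole paper.

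\begin{lemma}[Bounds on $P(\alpha)$]\label{lem:packing}
For $0<\alpha\le4$ we have $2\le P(\alpha)\le(1+2/\sqrt\alpha)^d$. For all $\alpha>0$,
\[
P((1+\gamma)\alpha)\ge P(\alpha)/11\qquad\text{and}\qquad P((1-\gamma)\alpha)\le121\,P(\alpha).
\]
\end{lemma}

We now state our results. Logarithms are to base $2$, the notation $O,\Omega,\Theta$ hides only absolute constants in all theorems and proofs, $t_+=\max\{t,0\}$, and $1/0=\infty$. For $n\ge k$, let $\ell=\log(2n/k)$ and
\[
\psi(\alpha)=
\begin{cases}
\big(\sqrt\ell+(1-\alpha)\,\ell\big)\big/\sqrt\alpha & \text{if } 0<\alpha\le1,\\[2pt]
\min\big\{\sqrt\ell,\ 1/(\alpha-1)\big\} & \text{if } 1<\alpha<2.
\end{cases}
\]

\begin{theorem}[Main result for ratios below $2$]\label{thm:main1}
The following holds for any $0<\alpha<2$, $d\ge1$ and $n\ge k\ge1$.
\begin{enumerate}
\item Every dataset $X\subseteq\R^d$ with at most $n$ points satisfies
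\[\E\,T(X,k,\alpha)=O\big(d^{5/2}\cdot k\cdot P(\alpha)\cdot\psi(\alpha)\big).\]
\item If $k\ge3$ and $n\ge k\,(8/\alpha)^{8d}$, then there is a dataset $X\subseteq\R^d$ with at most $n$ points such that, with probability at least $1/2$,
\[T(X,k,\alpha)=\Omega\big(d^{-2}\cdot k\cdot P(\alpha)\cdot\psi(\alpha)\big).\]
\end{enumerate}
\end{theorem}

In particular, matching the optimal cost takes $k\,\tau_d\sqrt\ell$ samples in the worst case, up to factors polynomial in $d$. In fixed dimension the two bounds agree up to constants for all $\alpha$. We do not close the gap of $d^{9/2}$ between them. The second critical ratio is $2$, and from there on our bounds are tight in $d$ as well.

\begin{theorem}[Main result for ratios at least $2$]\label{thm:main2}
Let $\alpha\ge2$ and $d\ge1$, and put $F=1+\min\{d^{2/3},\,1/(\alpha-2)\}$.
\begin{enumerate}
\item Every dataset $X\subseteq\R^d$ and every $k\ge1$ satisfy $\E\,T(X,k,\alpha)=O(kF)$.
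\item For every $k\ge3$ there is a dataset $X\subseteq\R^d$ with $O(k\,d^{4/3})$ points such that $T(X,k,\alpha)=\Omega(kF)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

We prove the upper bounds from an arbitrary nonempty starting set of centers. By Markov's inequality and restarting, they therefore hold with probability $1-\delta$ at the price of a factor $O(\log(2/\delta))$.

The factors $\sqrt\ell$ and $d^{2/3}$ are caused by the sampling rule, since well-chosen data points avoid them. For ratio $2$, the best data point of each optimal cluster is enough. For ratio $1$, scan an optimal cluster in order of increasing distance from its center $c$, and keep a point if it is closer to $c$ than to every point kept so far. Any two kept points subtend an angle above $60^\circ$ at $c$. So at most $k\tau_d$ points are kept in all, and their cost is at most $\Delta(X,k)$.

Next, we consider the $k$-median problem. Here $D(x,S)$ replaces $D(x,S)^2$ both in the cost and in the sampling probabilities, and we keep the symbols $\Phi$, $\Delta$ and $T$.

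\begin{theorem}[Euclidean $k$-median]\label{thm:median}
For the Euclidean $k$-median problem, Theorems~\ref{thm:main1} and~\ref{thm:main2} hold with $T(X,k,\sqrt\alpha)$ in place of $T(X,k,\alpha)$.
\end{theorem}

A metric space has {\em doubling dimension} at most $d$ if each of its bounded subsets can be covered by $2^d$ sets of at most half its diameter. We assume that optimal centers exist.

\begin{theorem}[Metric $k$-median]\label{thm:metric}
For the $k$-median problem on at most $n$ points in a metric of doubling dimension at most $d$, we have $\E\,T(X,k,1)=O(16^d\cdot k\sqrt\ell)$. For $k\ge3$ and $n\ge8^8k$, the factor $k\sqrt\ell$ is necessary already on the real line.
\end{theorem}

\subsection{Applications and related work}

\subsubsection{Sampling versus the optimal cost curve}
Following \cite{BFJ}, let $L(X,k,\veps)$ be the smallest $k'\ge1$ with $\Delta(X,k')\le\veps\cdot\Delta(X,k)$. Theorem~4 of \cite{BFJ} says that, for some universal constant $c$, a $D^2$-sample of size $O(L(X,k,\veps/c))$ has cost at most $\veps\cdot\Delta(X,k)$ with high probability. The value of $c$ matters, because $L$ can grow like $\veps^{-d/2}$. With $c=1$, the theorem would say that $D^2$-sampling uses an optimal number of centers up to a constant factor. Let
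\[
R(c,d,n)=\sup\frac{\E\,T(X,k,\veps)}{L(X,k,\veps/c)},
\]
where the supremum is over datasets of at most $n$ points in $\R^d$, all $k\ge1$ and all $0<\veps\le1$.

\begin{theorem}\label{thm:L}
Let $n\ge3\cdot8^{8d}$. For $c\ge2$, we have $R(c,d,n)=\Theta(1+\min\{d^{2/3},1/(c-2)\})$. For $1\le c<2$, the quantity $R(c,d,n)$ is between $\Omega(d^{-2})$ and $O(d^{5/2})$ times $P(c)\cdot\min\{\sqrt{\log n},1/(c-1)\}$.
\end{theorem}

So the overhead is bounded independently of $d$ and $n$ exactly when $c>2$. In a fixed dimension, it is bounded independently of $n$ exactly when $c>1$.

\subsubsection{Oversampling in $k$-means++}
With exactly $k$ centers, the worst-case expected ratio of $D^2$-sampling is $\Theta(\log k)$ \cite{AV07}, and Reddy \cite{Red26} recently computed it exactly. Aggarwal, Deshpande and Kannan \cite{ADK09} proved that $O(k)$ samples give a constant ratio. Wei \cite{Wei16}, Makarychev, Reddy and Shan \cite{MRS20}, and Kaplan and Naori \cite{KN26} bounded the expected ratio after $m$ samples. As $m/k\to\infty$, their bounds tend to $8$, $5$ and about $2.618$, respectively.

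The special role of the ratio $2$ is not new. Hsu and Telgarsky \cite{HT16} reach $2+\veps$ with $O(k\log(1/\veps))$ greedily chosen centers, and they quote a bound of $O(k/\veps^2)$ for $D^2$-sampling, which they attribute to \cite{ADK09,Wei16}. When the dimension is unrestricted, the lower bound of \cite{KN26} stays above $2$ for every $m$. Our focus is on ratios at most $2$, where the dimension has to enter. The closest earlier result that we know in this range is the bound of \cite{BFJ} stated above. The lower bound in that paper concerns ratios at most $1/8$.

Our hard instances build on two earlier ideas. The first is a geometric sequence of scales that all carry the same cost, from the lower bound of \cite{BFJ}. The second is a large cluster that draws samples away from small ones, as in \cite{MRS20,KN26,Red26}. Our upper bounds use the constant-factor argument of \cite{ADK09} as a first phase, and exponentially growing rings in the style of \cite{HM04}.

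\subsubsection{Spherical codes}
Comparisons between packing numbers at different scales go back at least to \cite{KL78}, and Lemma~\ref{lem:packing} is in that spirit. The exponent $2/3$ comes from a known threshold: $d^{-2/3}$ is the order of the largest inner product at which spherical codes begin to have superlinear size. This follows from the codes of Sidelnikov \cite{Sid71} and the bounds of Balla \cite{Bal23}. We use a classical code with parameters of the same order, built from an elliptic quadric (see \cite{CK86}), and an averaged form of the degree-three linear programming bound \cite{DGS77,Lev79}. Short proofs of both are included for completeness.

\subsubsection*{Organization of the Paper}
Section~\ref{sec:means} proves Theorems~\ref{thm:main1}, \ref{thm:main2} and~\ref{thm:median}. Section~\ref{sec:metric} treats doubling metrics, and Section~\ref{sec:L} proves Theorem~\ref{thm:L}. The facts about unit vectors are proved in the appendices.

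\section{Bounds for Euclidean $k$-means}\label{sec:means}

We write $\Delta=\Delta(X,k)$. The optimal clusters are $X_1,\dots,X_k$ and their centroids are $c_1,\dots,c_k$; empty clusters are ignored. When the current set of centers $S$ is clear, we write $D(x)=D(x,S)$ and $f(x)=D(x)^2$.

\subsection{Upper bounds}

We first bring the cost down to a constant multiple of $\Delta$. This is the argument of \cite{ADK09}.

\begin{lemma}\label{lem:warm}
From any nonempty set $S$, the expected number of further samples until the cost is at most $20\Delta$ is at most $16k$.
\end{lemma}

\begin{proof}
Let $r_i^2=\Phi(\{c_i\},X_i)/|X_i|$ and $\rho_i=D(c_i)$. Call $X_i$ {\em open} if $\rho_i>3r_i$. A cluster that is not open never becomes open again. Since $c_i$ is the centroid, $\Phi(S,X_i)\le|X_i|(r_i^2+\rho_i^2)$, and so
\[
\Phi(S,X)\le10\Delta+\sum_{i\text{ open}}|X_i|\rho_i^2 .
\]
At least half of the points of an open cluster lie within $\sqrt2\,r_i$ of $c_i$. Each of them has $f(x)\ge(1-\sqrt2/3)^2\rho_i^2\ge\rho_i^2/4$, and sampling it closes the cluster. While $\Phi(S,X)>20\Delta$, each step therefore closes a cluster with probability at least $1/16$. This can happen at most $k$ times.
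\end{proof}

From here on we track the expected decrease of the cost. For a dataset $Y$, let
\[
G(Y)=\sum_{x,y\in Y}f(y)\,\big(f(x)-\norm{x-y}^2\big)_+ .
\]
All terms are nonnegative, so $G(Y)\ge\sum_iG(Y_i)$ for disjoint subsets $Y_i$ of $Y$.

\begin{definition}[Admissible pair]
Let $a>0$, and let $K:[0,\infty)\to[1,\infty)$ be nondecreasing and concave. The pair $(a,K)$ is admissible if for every dataset $Y$, every point $c$ and every finite nonempty set $S$,
\[
\Phi(S,Y)-a\,\Phi(\{c\},Y)\le\sqrt{K(|Y|)\cdot G(Y)} .
\]
\end{definition}

\begin{lemma}\label{lem:drift}
Let $(a,K)$ be admissible, let $\alpha>a$ and let $|X|\le n$. From any nonempty set $S$ with $\Phi(S,X)\le\Lambda\Delta$, the expected number of further samples until the cost is at most $\alpha\Delta$ is at most $8k\,K(n/k)\,\Lambda/(\alpha-a)$.
\end{lemma}

\begin{proof}
We may assume $\Delta>0$. Let $M=4k\,K(n/k)$ and $u_0=(\alpha-a)\Delta$. Consider a step at which $u=\Phi(S,X)-a\Delta$ exceeds $u_0$. Sampling $y$ lowers the cost by $g(y)=\sum_{x\in X}(f(x)-\norm{x-y}^2)_+$. We claim that
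\begin{equation}\label{eq:trunc}
\sum_{y\in X}f(y)\min\{g(y),u\}\ge u^2/M .
\end{equation}
Let $X'=\{y\in X: g(y)\le u\}$. If $\Phi(S,X\setminus X')\ge u/2$, then the sum is at least $u^2/2$. Otherwise, let $Y_i=X_i\cap X'$. Admissibility, the Cauchy--Schwarz inequality and the concavity of $K$ give
\[
\frac u2\le\sum_i\big(\Phi(S,Y_i)-a\,\Phi(\{c_i\},Y_i)\big)\le\sum_i\sqrt{K(|Y_i|)\,G(Y_i)}\le\sqrt{k\,K(n/k)\,G(X')} .
\]
Since $G(X')\le\sum_{y\in X'}f(y)g(y)$, this proves (\ref{eq:trunc}).

Now let $H(v)=\int_0^{v_+}\max\{w,u_0\}^{-2}\,dw$, so that $0\le H\le2/u_0$. The integrand is nonincreasing, and hence $H(u)-H(u-g(y))\ge\min\{g(y),u\}/u^2$. The point $y$ is sampled with probability at least $f(y)/(\Lambda\Delta)$. By (\ref{eq:trunc}), the step lowers $H(u)$ by at least $1/(M\Lambda\Delta)$ in expectation. So the expected number of steps with $u>u_0$ is at most $2M\Lambda\Delta/u_0$.
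\end{proof}

It remains to find admissible pairs. In the next two proofs we put the origin at $c$ and let $\rho=D(0)$, so that $|D(x)-\rho|\le\norm x$. We write $\hat x=x/\norm x$, and $\hat 0$ is an arbitrary unit vector. The important feature of the first lemma is that the logarithm is multiplied by the {\em square} of $1-a$.

\begin{lemma}\label{lem:adm1}
For $0<a\le2$, the pair $(a,K)$ is admissible for
\[
K(s)=C_0\cdot\frac{d^{3/2}P(a)}{\sqrt a}\cdot\Big(1+(1-a)_+^2\log(1+s)\Big),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $B=\{x\in Y: f(x)>a\norm x^2\}$. It is enough to bound $U=\sum_{x\in B}(f(x)-a\norm x^2)$. Split $B$ into rings $B_j=\{x\in B:2^j\le D(x)<2^{j+1}\}$ for $j\in\mathbb Z$. Let $\phi_j=\Phi(S,B_j)$ and $\Gamma=(\sum_j\phi_j^2)^{1/2}$.

{\em Step 1: one ring.} We show that
\begin{equation}\label{eq:ring}
\phi_j^2\le Q\cdot G(B_j)\qquad\text{for some } Q=O\big(d^{3/2}P(a)/\sqrt a\big).
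\end{equation}
Let $r=2^j$. Join $x,y\in B_j$ by an edge if $\norm{x-y}^2\le(1-\gamma/2)\max\{f(x),f(y)\}$. Suppose that $x$ and $y$ are not joined and that their norms differ by at most $r\sqrt{\gamma/2}$. Then
\begin{align*}
\norm x\norm y\norm{\hat x-\hat y}^2&=\norm{x-y}^2-(\norm x-\norm y)^2\\
&>(1-\gamma)\max\{f(x),f(y)\}\ \ge\ (1-\gamma)\,a\,\norm x\norm y ,
\end{align*}
and so $\norm{\hat x-\hat y}^2>(1-\gamma)a$. All norms in $B_j$ are below $2r/\sqrt a$, so they are covered by $O(\sqrt{d/a})$ intervals of length $r\sqrt{\gamma/2}$. An independent set has at most $P((1-\gamma)a)$ points for each interval. By Lemma~\ref{lem:packing}, the independence number of the graph is at most some $I=O(\sqrt{d/a}\,P(a))$.

By Tur\'an's theorem, at least $|B_j|^2/I$ ordered pairs are diagonal pairs or edges. A diagonal pair contributes at least $r^4$ to $G(B_j)$. An edge contributes at least $\gamma r^4/2$ through one of its two orientations. Since $\phi_j\le4r^2|B_j|$, we get
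\[
G(B_j)\ge\frac{\gamma r^4|B_j|^2}{4I}\ge\frac{\gamma\,\phi_j^2}{64I},
\]
which is (\ref{eq:ring}). Summing over $j$ gives $\Gamma^2\le Q\cdot G(Y)$.

{\em Step 2: adding the rings.} We show that
\begin{equation}\label{eq:sum}
U=O\Big(1+(1-a)_+\sqrt{\log(1+|Y|)}\Big)\cdot\Gamma ,
\end{equation}
which completes the proof. The points with $f(x)\le\Phi(S,B)/(2|Y|)$ carry at most half of $\Phi(S,B)$. The other points of $B$ lie in $O(\log(1+|Y|))$ rings. By Cauchy--Schwarz,
\[
\Phi(S,B)=O\big(\sqrt{\log(1+|Y|)}\big)\cdot\Gamma .
\]
As $U\le\Phi(S,B)$, this proves (\ref{eq:sum}) for $a<1/4$.

Let $a\ge1/4$. We have $D(x)^2-\norm x^2\le2D(x)(D(x)-\norm x)\le2\rho D(x)$, and therefore
\[
f(x)-a\norm x^2\le(1-a)_+f(x)+2\rho D(x).
\]
Summing over $B$ gives $U\le(1-a)_+\Phi(S,B)+2\sum_j\rho\,2^{-j}\phi_j$. Every $x\in B$ has $\rho\le D(x)+\norm x\le3D(x)$, so $\rho\,2^{-j}<6$ whenever $B_j$ is nonempty. These coefficients decrease geometrically with $j$, and Cauchy--Schwarz gives $\sum_j\rho\,2^{-j}\phi_j\le7\Gamma$.
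\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}, part 1]
Since $\psi(\alpha)\ge1$, Lemma~\ref{lem:warm} lets us assume that the cost is at most $20\Delta$.

Suppose that $\alpha\ge1/2$. Let $\delta=|1-\alpha|+\ell^{-1/2}\le2$ and $a=\alpha-\gamma\delta/4$. Then $a\ge(1-\gamma)\alpha\ge3/8$, so $P(a)=O(P(\alpha))$ by Lemma~\ref{lem:packing}. By Lemmas~\ref{lem:drift} and~\ref{lem:adm1}, the expected number of further samples is
\[
O\Big(d^{5/2}\,k\,P(\alpha)\cdot\frac{1+(1-a)_+^2\,\ell}{\delta}\Big).
\]
If $\alpha\le1$, then $1-a\le2\delta$, and the fraction is at most $1/\delta+4\delta\ell=O(\psi(\alpha))$. If $\alpha>1$, then $1-a\le\ell^{-1/2}$, and the fraction is at most $2/\delta=O(\psi(\alpha))$.

Suppose that $\alpha<1/2$. We pass through the targets $\alpha_j=4^j\alpha$ in decreasing order, starting with the one in $(1/2,2]$ and ending with $j=0$. For the target $\alpha_j$, we apply the two lemmas with $a=(1-\gamma)\alpha_j$ and $\Lambda=40\alpha_j$. Since $P(\alpha_j)\le P(\alpha)$, this stage takes $O(d^{5/2}kP(\alpha)\,\ell/\sqrt{\alpha_j})$ samples in expectation. The sum over $j$ is geometric and gives the stated bound.
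\end{proof}

Near the ratio $2$ we replace Tur\'an's theorem by the following inequality, which is proved in Appendix~\ref{app:codes}.

\begin{lemma}\label{lem:cubic}
Let $\theta=d^{-2/3}/2$. Any unit vectors $v_1,\dots,v_N\in\R^d$ satisfy $\sum_{i,j}(\ip{v_i}{v_j}-\theta)_+\ge\theta^2N^2$.
\end{lemma}

\begin{lemma}\label{lem:adm2}
Let $\eta=d^{-2/3}/8$ and $a=2-\eta$. The pair $(a,K)$ is admissible for the constant function $K=400$.
\end{lemma}

\begin{proof}
Let $e(x)=f(x)-2\norm x^2$, and define
\[
A=\{x\in Y:e(x)>0\},\qquad A'=\{x\in Y: a\norm x^2<f(x)\le3\norm x^2\}.
\]
We have $f(x)-a\norm x^2=e(x)+\eta\norm x^2$, and this is at most $2e(x)$ when $f(x)>3\norm x^2$. With $E=\sum_{x\in A}e(x)$, it follows that
\begin{equation}\label{eq:split}
\Phi(S,Y)-a\,\Phi(\{0\},Y)\le2E+\eta\,\Phi(\{0\},A').
\end{equation}

For $x\in A$ we have $\rho\le(1+1/\sqrt2)D(x)$, so $f(x)\ge\rho^2/3$. Also $e(x)\le(\norm x+\rho)^2-2\norm x^2\le2\rho^2$, so $E\le2\rho^2|A|$. Using $\sum_{x,y\in A}\norm{x-y}^2\le2|A|\sum_{x\in A}\norm x^2$, we get
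\[
G(Y)\ge\frac{\rho^2}{3}\sum_{x,y\in A}\big(f(x)-\norm{x-y}^2\big)\ge\frac{\rho^2}{3}\,|A|\,E\ge\frac{E^2}{6}.
\]

For $x\in A'$ we have $x\ne0$ and $(\sqrt{15/8}-1)\norm x\le\rho\le(1+\sqrt3)\norm x$. Hence $\rho/3\le\norm x\le3\rho$ and $f(x)\ge\rho^2/9$. Any $x,y\in A'$ then satisfy $\norm x^2+\norm y^2\le16\norm x\norm y$. Since $\theta=4\eta$,
\[
f(x)+f(y)-2\norm{x-y}^2\ge4\ip xy-\eta\big(\norm x^2+\norm y^2\big)\ge4\norm x\norm y\big(\ip{\hat x}{\hat y}-\theta\big).
\]
Averaging the terms $(x,y)$ and $(y,x)$ of $G(A')$ and applying Lemma~\ref{lem:cubic}, we get
\[
G(Y)\ge\frac{\rho^2}{18}\sum_{x,y\in A'}\big(f(x)+f(y)-2\norm{x-y}^2\big)_+\ge\frac{2\rho^4}{81}\,\theta^2|A'|^2 .
\]
So $\eta\,\Phi(\{0\},A')\le\frac94\theta\rho^2|A'|\le15\sqrt{G(Y)}$. The right side of (\ref{eq:split}) is thus at most $(2\sqrt6+15)\sqrt{G(Y)}\le20\sqrt{G(Y)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}, part 1]
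Lemmas~\ref{lem:warm}, \ref{lem:drift} and~\ref{lem:adm2} give $\E\,T(X,k,\alpha)\le1+16k+O(k/(\alpha-2+\eta))=O(kF)$.
\end{proof}

\subsection{Lower bounds}

Our instances have two kinds of parts. {\em Decoys} attract the samples, although each sample saves very little there. {\em Pockets} are rarely sampled, and until they are, they cost more than $\alpha$ times their share of the optimum.

\begin{definition}[Decoy]\label{def:decoy}
A dataset $W$ is a $(b,V)$-decoy if $\Phi(\{0\},W)=V>0$ and $\Phi(S,W)\ge b\,(V-4|S|)$ for every nonempty $S\subseteq W$.
\end{definition}

To see where the square root comes from, take $b=\alpha$ and pockets with two points. After $\beta k$ samples, the decoys have saved about a $\beta/V$ fraction of the optimal cost. The pockets can be scaled so that they still lose about a $1/\beta$ fraction. So the target is out of reach until $\beta$ is about $\sqrt V$. The next lemma makes this precise.

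\begin{lemma}\label{lem:combine}
Let $k\ge3$ and $1/2\le b\le\min\{\alpha,2\}$, and let $W\subseteq\R^d$ be a $(b,V)$-decoy. Let $Z\subseteq\R^d$ consist of $p\ge2$ unit vectors with pairwise squared distances at least $\sigma$. Suppose that $\mu=\sigma(p-1)-\alpha\Delta(Z,2)$ is positive, and let $\nu=\mu^2/p$. Then there is a dataset $X\subseteq\R^d$ with at most $k(|W|+p)/3$ points such that, with probability at least $1/2$,
\[
T(X,k,\alpha)=\Omega\Big(k+k\cdot\min\Big\{V,\ \frac{\nu}{\alpha-b},\ \sqrt{\nu V}\Big\}\Big).
\]
\end{lemma}

\begin{proof}
Let
\[
h=\Big\lfloor\frac k3\Big\rfloor,\quad
\beta=\min\Big\{\frac V8,\ \frac{\nu}{4096(\alpha-b)},\ \frac{\sqrt{\nu V}}{256}\Big\},\quad
m=\lfloor h\beta\rfloor,\quad
r^2=\frac{\mu V}{512\,p\,\beta}.
\]
The dataset $X$ has $2h$ parts: $h$ translates of $W$, and $h$ translates of $rZ$, which are the pockets. With one center for each decoy and two for each pocket, we see that
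\[
\Delta(X,k)\le\Delta^*:=h\big(V+r^2\Delta(Z,2)\big).
\]
We place the parts so far apart that the following conditions hold.
\begin{enumerate}
\item[(i)] The distance between any two parts exceeds the diameter of every part.
\item[(ii)] Every nonempty subset of $X$ that misses some part has cost more than $\alpha\Delta^*$.
\item[(iii)] With probability at least $3/4$, the first $2h$ samples lie in different parts.
\end{enumerate}
All three hold for every sufficiently large separation. Indeed, the cost of a part that contains a center is bounded independently of the separation, while the cost of any other part tends to infinity with it.

By (ii), $T(X,k,\alpha)\ge2h$ always holds. So it is enough to assume $m\ge2h$ and to show that $T(X,k,\alpha)>m$ with probability at least $1/2$. Condition on the event in (iii). By (i), every point is from then on served within its own part. For $2h\le j\le m$, the total cost of the decoys with respect to $S_j$ is at least
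\begin{equation}\label{eq:decoys}
b\,(hV-4m)\ge h\,b\,(V-4\beta)\ge hV/4 .
\end{equation}
The total cost of the pockets is at most $4hpr^2$. So each of the samples $2h+1,\dots,m$ lands in a pocket with conditional probability at most $16pr^2/V=\mu/(32\beta)$. Let $N$ be the number of these samples that do. Then $\E N\le h\mu/32$, and by Markov's inequality $N\le h\mu/8$ with probability at least $3/4$.

Suppose that this happens. Each pocket point that is not a center costs at least $\sigma r^2$, and $\sigma\le4$. So the pockets cost at least
\[
\sigma r^2\big(h(p-1)-N\big)\ge hr^2\big(\alpha\Delta(Z,2)+\mu/2\big).
\]
Together with (\ref{eq:decoys}) and $b\le2$, this gives
\[
\Phi(S_m,X)-\alpha\Delta^*\ge h\Big(\frac{\nu V}{1024\,\beta}-(\alpha-b)V-8\beta\Big).
\]
By the choice of $\beta$, each of the two subtracted terms is at most $\nu V/(4096\beta)$. So the right side is positive, and $T(X,k,\alpha)>m$ with probability at least $9/16$.
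\end{proof}

The simplest choice of $Z$ is a pair of antipodal unit vectors. It has $\sigma=4$ and $\Delta(Z,2)=0$, so $\nu=8$ for every $\alpha$. We now construct decoys, starting with the one used for ratios below $2$.

\begin{lemma}\label{lem:shells}
For $0<b\le1$ and $N\ge(4/b)^{8d}$, there is a $(b,V)$-decoy in $\R^d$ with at most $N$ points and $V=\Omega\big(P(b)\log N/(d\sqrt b)\big)$.
\end{lemma}

\begin{proof}
Take $p=P(b)$ unit vectors with pairwise squared distances at least $b$. Let $\lambda=1/(1-\sqrt b)$ if $b\le1/4$, and $\lambda=2p+1$ otherwise. In the first case $\lambda\le2$, and in the second $\lambda\le2\cdot5^d+1\le11^d$. In both cases,
\[
\lambda\ge1+\sqrt b,\qquad\log\lambda=O(d\sqrt b),\qquad\lambda^4\le N .
\]
Let $J=\lfloor\log N/(4\log\lambda)\rfloor\ge1$. For each of the $p$ vectors $v$ and each $0\le j<J$, put $\lceil\lambda^{2j}\rceil$ points at the location $\lambda^{-j}v$. The number of points is at most
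\[
\frac{2p\,\lambda^{2J}}{\lambda^2-1}\le\frac{p}{\sqrt b}\,\sqrt N\le(3/b)^d\sqrt N\le N .
\]
The points at a location $x$ have total cost $w_x\in[1,2]$ with respect to the origin. So $V=\sum_xw_x\ge pJ$, which is the stated bound on $V$.

For locations $x$ and $y$, let $\pi(x,y)=(b-\norm{x-y}^2/\norm x^2)_+$. With respect to $S$, the points at $x$ cost at least $w_x\big(b-\sum_{y\in S}\pi(x,y)\big)$. Since $w_x\le2$, it is enough to show that $\sum_x\pi(x,y)\le2b$ for every $y$.

The term $x=y$ equals $b$. The other locations with $\norm x=\norm y$ contribute nothing. Neither do those with $\norm x<\norm y$, because they have $\norm{x-y}\ge(\lambda-1)\norm x\ge\sqrt b\,\norm x$. Finally, let $\norm x=\lambda^i\norm y$ with $i\ge1$, so that $\norm{x-y}\ge(1-\lambda^{-i})\norm x$. If $b\le1/4$, then $1-\lambda^{-i}\ge\sqrt b$ and $\pi(x,y)=0$. Otherwise, $b\le1$ gives $\pi(x,y)\le b\,(1-(1-\lambda^{-i})^2)\le2b\lambda^{-i}$, and these terms add up to at most $2bp/(\lambda-1)=b$.
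\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}, part 2]
We use Lemma~\ref{lem:shells} with $N=n/k$ and $b\ge\alpha/2$, so its hypothesis holds and $\log N=\Theta(\ell)$. There are two instances.

{\em First instance, for $1/2\le\alpha<2$.} Let $b=\min\{\alpha,1\}$. The decoy has $V=\Omega(P(\alpha)\,\ell/d)$. We claim that there is a set $Z$ with $\nu=\Omega(P(\alpha)/d^2)$. Let $p=P((1+\gamma)\alpha)$, which is at least $P(\alpha)/11$ by Lemma~\ref{lem:packing}. If $p<12/\gamma$, then $P(\alpha)=O(d)$ and the antipodal pair will do. Otherwise, let $Z$ consist of $p$ unit vectors with $\sigma=(1+\gamma)\alpha$. As $\Delta(Z,2)\le p$, we get $\mu\ge\alpha(\gamma p-2)\ge\gamma p/4$, and so $\nu\ge\gamma^2p/16$. This proves the claim.

In both cases $|Z|\le P(\alpha)\le N$, so Lemma~\ref{lem:combine} gives a dataset with at most $n$ points. With probability at least $1/2$,
\[
T(X,k,\alpha)=\Omega\Big(d^{-2}\,k\,P(\alpha)\cdot\min\Big\{\sqrt\ell,\ \frac1{(\alpha-1)_+}\Big\}\Big).
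\]

{\em Second instance, for $\alpha<1$.} Let $b=\alpha(1+\gamma(1-\alpha))$. Then $b\le1$ and $P(b)\ge P(\alpha)/11$. Let $X$ consist of $k$ translates of the $(b,V)$-decoy, so that $\Delta(X,k)\le kV$. If the translates are far enough apart, any $S\subseteq X$ of cost at most $\alpha kV$ meets all of them and serves each from within. Then $b(kV-4|S|)\le\alpha kV$. Hence, with probability $1$,
\[
T(X,k,\alpha)\ge\frac{(1-\alpha/b)\,kV}{4}\ge\frac{\gamma(1-\alpha)\,kV}{5}=\Omega\Big(d^{-2}\,k\,P(\alpha)\cdot\frac{(1-\alpha)\,\ell}{\sqrt\alpha}\Big).
\]

We use the first instance for $\alpha\ge1$, the second for $\alpha<1/2$, and the one with the larger bound in between.
\end{proof}

For ratio $2$, the decoy is a large set of nearly orthogonal vectors. The construction is given in Appendix~\ref{app:codes}.

\begin{lemma}\label{lem:code}
For every odd prime $q$, there are $q^4$ unit vectors in $\R^{2q^2(q-1)}$ whose pairwise inner products are at most $1/(q(q-1))$.
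\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main2}, part 2]
We apply Lemma~\ref{lem:combine} with the antipodal pair as $Z$. If $d<54$, then $F=O(1)$, and we let $W$ be an antipodal pair too, which is a $(2,2)$-decoy.

Otherwise, let $q$ be the largest prime with $2q^3\le d$. Then $q\ge3$, and $q=\Theta(d^{1/3})$ by Bertrand's postulate. The vectors of Lemma~\ref{lem:code} have pairwise squared distances at least $b=2-2/(q(q-1))$, so they form a $(b,q^4)$-decoy. Lemma~\ref{lem:combine} gives a dataset with $O(kq^4)$ points on which, with probability at least $1/2$,
\[
T(X,k,\alpha)=\Omega\Big(k+k\cdot\min\Big\{\frac{1}{\alpha-2+q^{-2}},\ q^2\Big\}\Big)=\Omega(kF).\qedhere
\]
\end{proof}

\subsection{Bounds for Euclidean $k$-median}\label{sec:median}

In this subsection $\Phi$, $\Delta$ and $T$ refer to the $k$-median problem. We keep the meaning of $G$, and define admissible pairs using
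\[
G_1(Y)=\sum_{x,y\in Y}D(y)\,\big(D(x)-\norm{x-y}\big)_+ .
\]

\begin{proof}[Proof of Theorem~\ref{thm:median}]
{\em Upper bounds.} The proof of Lemma~\ref{lem:drift} uses no geometry, so it holds with distances in place of squared distances. For the analogue of Lemma~\ref{lem:warm}, let $r_i$ be the mean distance of $X_i$ from its optimal center $c_i$, and call $X_i$ open if $\rho_i>4r_i$. The triangle inequality gives $\Phi(S,X)\le5\Delta+\sum_{i\text{ open}}|X_i|\rho_i$. At least half of the points of an open cluster lie within $2r_i$ of $c_i$, and they have $D(x)\ge\rho_i/2$. So the cost falls to $10\Delta$ after at most $8k$ further samples in expectation.

We next show that $(\sqrt a,O(K))$ is admissible for the pairs $(a,K)$ of Lemmas~\ref{lem:adm1} and~\ref{lem:adm2}. Let $B=\{x\in Y:D(x)>\sqrt a\norm x\}$, as before. Since $(s^2-t^2)_+\le2s(s-t)_+$ for $s,t\ge0$, every set $B'$ on which $D(x)\le r$ satisfies
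\begin{equation}\label{eq:compare}
G(B')\le2r^2\,G_1(B').
\end{equation}

For Lemma~\ref{lem:adm1}, use the same rings and let $\phi_j'=\sum_{x\in B_j}D(x)\le2^{-j}\sum_{x\in B_j}D(x)^2$. By (\ref{eq:ring}) and (\ref{eq:compare}), $(\phi'_j)^2\le8Q\,G_1(B_j)$, which is Step~1. For Step~2, let $\Gamma'=(\sum_j(\phi_j')^2)^{1/2}$. Discarding the points with $D(x)\le\Phi(S,B)/(2|Y|)$ again gives $\Phi(S,B)=O(\sqrt{\log(1+|Y|)})\,\Gamma'$, which settles the case $a<1/4$. For $a\ge1/4$ we use
\[
D(x)-\sqrt a\norm x\le(1-a)_+D(x)+\rho\qquad\text{and}\qquad\rho\,|B|\le\sum_j\rho\,2^{-j}\phi_j'\le7\Gamma' .
\]
In both cases,
\begin{equation}\label{eq:sum1}
\Phi(S,Y)-\sqrt a\,\Phi(\{c\},Y)\le O\Big(1+(1-a)_+\sqrt{\log(1+|Y|)}\Big)\cdot\Gamma' .
\end{equation}

For Lemma~\ref{lem:adm2} we have $a\ge15/8$, so $\rho/2\le D(x)\le4\rho$ on $B$. We may assume that $B$ is nonempty, and then $\rho>0$. Applying that lemma to $B$ and using (\ref{eq:compare}), we get
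\[
\sum_{x\in B}\big(D(x)-\sqrt a\norm x\big)\le\frac2\rho\sum_{x\in B}\big(D(x)^2-a\norm x^2\big)\le\frac{40}{\rho}\sqrt{G(B)}\le40\sqrt{32\,G_1(B)} .
\]

We now make the same choices of $a$ and $\alpha_j$ as for $k$-means. A stage with target $\sqrt\alpha$ starts from a ratio $\Lambda=O(\sqrt\alpha)$, so $\Lambda/(\sqrt\alpha-\sqrt a)=O(\alpha/(\alpha-a))$. For $\alpha\le100$ this has the same order as the corresponding factor for $k$-means. For $\alpha>100$ the first phase already reaches the target.

{\em Lower bounds.} In the decoy inequality and in the proof of Lemma~\ref{lem:combine}, replace $\alpha,b,\sigma$ and $r^2$ by their square roots. That proof needs only that the new value of $b$ lies in $[1/2,2]$, and that a point of $Z$ costs at most $4$ with respect to any other. So the lemma holds with $\mu=\sqrt\sigma(p-1)-\sqrt\alpha\,\Delta(Z,2)$. Its conclusion is unchanged, because $\sqrt\alpha-\sqrt b\le\alpha-b$.

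In Lemma~\ref{lem:shells}, put only $\lceil\lambda^j\rceil$ points at $\lambda^{-j}v$, so that again $w_x\in[1,2]$, and let $\pi(x,y)=(\sqrt b-\norm{x-y}/\norm x)_+$. The same terms vanish as before, and the remaining terms with $x\ne y$ are at most $\sqrt b\,\lambda^{-i}$. Hence $\sum_x\pi(x,y)\le2\sqrt b$, as required. The vectors of Lemma~\ref{lem:code} form a decoy for the same reason as before.

The antipodal pair now has $\nu=2$. The set $Z$ with $p\ge12/\gamma$ has $\mu\ge\sqrt\alpha\,(\gamma p/3-2)\ge\gamma p/12$, since $\sqrt{1+\gamma}\ge1+\gamma/3$. In the second instance, $1-\sqrt{\alpha/b}\ge(1-\alpha/b)/2$. So every lower bound changes by at most a constant factor.
\end{proof}

\section{Bounds for Metric $k$-Median}\label{sec:metric}

Lemma~\ref{lem:drift}, the first phase in Section~\ref{sec:median} and inequality (\ref{eq:sum1}) use nothing beyond the triangle inequality. So they hold in every metric space, with $\norm x$ read as the distance from $x$ to $c$, and $\norm{x-y}$ as the distance from $x$ to $y$. Only the bound for a single ring has to be replaced.

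\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Let $\sqrt a=1-\ell^{-1/2}/2$, so that $a\ge1/4$ and $1-a\le\ell^{-1/2}$. With $r=2^j$, the ring $B_j$ lies within distance $4r$ of $c$ and has diameter at most $8r$. By applying the doubling property four times, we partition it into at most $16^d$ sets of diameter at most $r/2$. At least $|B_j|^2/16^d$ ordered pairs lie in a common set, and each contributes at least $r^2/2$ to $G_1(B_j)$. Since $\phi_j'\le2r|B_j|$, we get $(\phi_j')^2\le8\cdot16^d\,G_1(B_j)$.

By (\ref{eq:sum1}), the pair $(\sqrt a,K)$ is admissible for $K(s)=O(16^d)\cdot(1+\log(1+s)/\ell)$. Here $K(n/k)=O(16^d)$. After the first phase, Lemma~\ref{lem:drift} with target $1$ and $\Lambda=10$ gives the bound $O(16^dk\sqrt\ell)$. The lower bound is the case $d=\alpha=1$ of Theorem~\ref{thm:median}.
\end{proof}

\section{Comparison with the optimal cost curve}\label{sec:L}

We return to the $k$-means problem and translate our bounds into the terms of \cite{BFJ}.

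\begin{proof}[Proof of Theorem~\ref{thm:L}]
Let $k'=L(X,k,\veps/c)$, which is at most $n$. Then $c\,\Delta(X,k')\le\veps\,\Delta(X,k)$, so $T(X,k,\veps)\le T(X,k',c)$. The upper bounds follow from the first parts of Theorems~\ref{thm:main1} and~\ref{thm:main2}.

For the lower bounds, take the hard dataset $X$ of these theorems for three centers and ratio $c\ge1$. It has at most $n$ points, and it consists of one decoy and one pocket. It has at least four distinct locations, so $\Delta(X,3)>0$. As the two parts move apart, $\Delta(X,3)$ stays bounded and $\Delta(X,1)$ tends to infinity. So we may assume that $\veps=c\,\Delta(X,3)/\Delta(X,1)$ lies in $(0,1]$. For this $\veps$ we have $L(X,1,\veps/c)\le3$ and $T(X,1,\veps)=T(X,3,c)$. Hence $R(c,d,n)\ge\E\,T(X,3,c)/3$, and the second parts of the two theorems complete the proof.
\end{proof}

\appendix

\section{Bounds on $P(\alpha)$}\label{app:packing}

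\begin{proof}[Proof of Lemma~\ref{lem:packing}]
An antipodal pair shows that $P(\alpha)\ge2$ for $\alpha\le4$. The open balls of radius $\sqrt\alpha/2$ around the points of a packing are disjoint and lie in a ball of radius $1+\sqrt\alpha/2$. Comparing volumes gives $P(\alpha)\le(1+2/\sqrt\alpha)^d$.

Now take a packing with $P(\alpha)$ points, and let $u$ be a uniformly random unit vector. For a unit vector $x$, the variable $\xi=\ip xu$ is symmetric, with $\E\xi^2=1/d$ and $\E\xi^4=3/(d(d+2))$. The Paley--Zygmund inequality gives $\Pr[\xi^2\ge1/(4d)]\ge3/16$, and so $\Pr[\xi\ge1/(2\sqrt d)]\ge3/32>1/11$. Fix $u$ such that at least $P(\alpha)/11$ points of the packing have $\ip xu\ge1/(2\sqrt d)$, and keep only these points.

Let $t=1/(4\sqrt d)$ and $w=tu$. The kept points satisfy $\ip xw\ge2t^2$, so $\norm{x-w}^2\le1-3t^2$. Map $x$ to the other endpoint of the chord of the unit sphere through $x$ and $w$. By the intersecting chords theorem, this is the unit vector
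\[
x'=w-\frac{1-t^2}{\norm{x-w}^2}\,(x-w).
\]
The distance formula for an inversion gives
\[
\norm{x'-y'}=\frac{(1-t^2)\,\norm{x-y}}{\norm{x-w}\,\norm{y-w}}\ge\frac{1-t^2}{1-3t^2}\,\norm{x-y}\ge(1+2t^2)\,\norm{x-y}.
\]
So squared distances grow by a factor of at least $1+4t^2=1+\gamma$, and $P((1+\gamma)\alpha)\ge P(\alpha)/11$. Since $(1-\gamma)(1+\gamma)^2\ge1$, applying this twice gives the last inequality of the lemma.
\end{proof}

\section{Nearly orthogonal unit vectors}\label{app:codes}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
Let $v$ and $v'$ be independent uniform choices from $v_1,\dots,v_N$, and let $z=\ip v{v'}$. Then $\E z=\norm{\E v}^2\ge0$ and $\E z^3=\norm{\E v^{\otimes3}}^2\ge0$. Also, $\E z^2$ is the squared Frobenius norm of the $d\times d$ matrix $\E vv^{\top}$, which has trace $1$, so $\E z^2\ge1/d$.

Let $s=d^{-1/3}\le1$, so that $\theta=s^2/2$. We have
\[
(z-\theta)(z+s)^2=z^3+(2s-\theta)z^2+(s^2-s^3)z-s^4/2 .
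\]
Since $2s-\theta\ge3s/2$ and $s^2\ge s^3$, the expectation of this polynomial is at least $\frac32s^4-\frac12s^4=4\theta^2$. For $|z|\le1$, the polynomial is at most $4(z-\theta)_+$. Hence $\E(z-\theta)_+\ge\theta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\zeta$ be a non-square in $\F_q$, and let $\omega=e^{2\pi i/q}$. For $x=(x_0,x_1,x_2,x_3)\in\F_q^4$, define
\[
Q_x(s,t)=x_0+x_1s+x_2t+x_3(s^2-\zeta t^2).
\]
If $x\ne0$, then $Q_x$ has at most $q+1$ zeros in $\F_q^2$. Indeed, for $x_3=0$ the zero set is a line or is empty. For $x_3\ne0$, completing the squares turns the equation into $s^2-\zeta t^2=\kappa$ for some $\kappa\in\F_q$. In terms of $z=s+t\sqrt\zeta\in\F_{q^2}$, this reads $z^{q+1}=\kappa$, which has at most $q+1$ solutions.

Let $v_x\in\mathbb C^{q^2(q-1)}$ be the unit vector with coordinates
\[
\frac{\omega^{\,u\,Q_x(s,t)}}{\sqrt{q^2(q-1)}},\qquad s,t\in\F_q,\quad u\in\F_q\setminus\{0\}.
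\]
The sum $\sum_{u\ne0}\omega^{uj}$ equals $q-1$ for $j=0$, and $-1$ otherwise. So if $x\ne y$ and $Q_{x-y}$ has $N_0$ zeros, the Hermitian product of $v_x$ and $v_y$ is
\[
\frac{qN_0-q^2}{q^2(q-1)}\le\frac1{q(q-1)} .
\]
This number is real, so it is also the inner product of $v_x$ and $v_y$ as vectors in $\R^{2q^2(q-1)}$.
\end{proof}

\end{document}
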